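\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathsf{X}}
\newcommand{\RV}{\mathcal{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\QQ}{Q^{\otimes2}}

\begin{document}

\title{A Drift Characterization of Linear Variance Growth for Particle Approximations of Time-Homogeneous Feynman-Kac Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whiteley, Kantas and Jasra proved, under two multiplicative drift conditions, that the relative variance of an $N$-particle estimate of a Feynman-Kac formula at time $n$ is at most a multiple of $n/N$ when $N\geq cn$. This article replaces their conditions by a weaker drift condition on pairs of states and shows that it is the right one: for a multiplicatively ergodic model, it holds if and only if the linear bound holds and persists under small bounded changes of the potential. Under the same condition the upper bound becomes a formula. The relative variance equals $e^{\sigma^2n/N}-1$, with $\sigma^2$ explicit, up to an error of order $1/N$ which is uniform in $n\leq N/c$, and only the error depends on the initial state. Corresponding results hold in every regime $N\geq cn^\kappa$, $\kappa\geq0$. In particular, the second of the earlier drift conditions can be dropped when the exponent of the first is at least $1/2$, and this value is sharp. Exact thresholds are found for three models, including the Gaussian autoregression with quadratic cost.
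\end{abstract}

\section{Introduction}

Fix a Markov kernel $M$ on a measurable space $(\X,\mathcal B(\X))$ and a measurable potential $U:\X\to\mathbb R$. Put $Q(x,dy):=e^{U(x)}M(x,dy)$ and write $Q_n$ for its $n$th power. The associated Feynman-Kac formula is
\[
\gamma_{n,x}(\varphi):=Q_n\varphi(x)=\mathbb E_x\Big[\exp\Big(\sum_{k=0}^{n-1}U(X_k)\Big)\varphi(X_n)\Big],
\]
where $(X_k)$ is the chain with kernel $M$ started at $x$. Survival probabilities of killed chains and risk-sensitive costs are of the form $\gamma_{n,x}(1)$; see \citet{DM04} and \citet{Whittle90}. Such quantities are commonly estimated with interacting particles. We ask for which models a number of particles proportional to $n$ keeps the relative variance of the estimate bounded, and what that variance then is.

\subsection{Interacting Particle Systems}

All $N$ particles start at $x$. Let $\eta_n^N$ be their empirical distribution at time $n$. Given the past, the particles at time $n$ are drawn independently from $\eta^N_{n-1}Q/\eta_{n-1}^NQ(1)$. The random measure
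\[
\gamma^N_{n,x}:=\Big[\prod_{k=0}^{n-1}\eta_k^N(e^U)\Big]\eta_n^N
\]
has mean $\gamma_{n,x}$ \citep{DM04}. With $\mathbb E^N_x$ denoting expectation for this system, the object of study is
\[
\RV_{n,N}(x):=\mathbb E_x^N\Big[\Big(\frac{\gamma_{n,x}^N(1)}{\gamma_{n,x}(1)}-1\Big)^2\Big]\in[0,\infty].
\]

\subsection{Existing Regularity Assumptions}

\citet{CDG11} expanded $\RV_{n,N}$ over the times at which two ancestral lines coalesce. They deduced a bound of order $n/N$ for $N\geq cn$ under a mixing condition which is uniform over $\X$.

The closest work to ours is that of \citet{WKJ12}, who reached non-compact spaces and unbounded potentials through the spectral theory of \citet{KM05}. Their assumptions (H1)--(H5), recalled in Section \ref{sec:ass}, involve an unbounded function $v\geq1$ and contain two drift conditions, of the form
\begin{equation}\label{eq:two}
Qv\leq c\,v^{1-\delta},\qquad Q(v^{1+\epsilon})\leq c\,v^{\epsilon-\epsilon_0}.
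\end{equation}
With $h$ the principal eigenfunction of $Q$, their Theorem 3.2 states that
\begin{equation}\label{eq:WKJ}
\RV_{n,N}(x)\leq c_2\,\frac{4(n+1)}{N}\,\frac{v^{2+\epsilon}(x)}{h^2(x)},
\end{equation}
provided that $N>c_1(n+1)$ and that $n$ exceeds a burn-in time of order $\log(v(x)/h(x))$.

\citet{W13} extended the linear bound to time-inhomogeneous models, under assumptions which are stronger in the homogeneous case. Under uniform regularity conditions, \citet{WL14} studied the exponential growth rate of $\RV_{n,N}$ for fixed $N$, which is $O(1/N)$, and \citet{BDD14} proved a lognormal limit theorem for $N$ proportional to $n$. On non-compact spaces, \citet{DMO14} bounded the asymptotic variance of $\eta_n^N$, and \citet{DGJ26} recently obtained time-uniform $\mathbb L_p$ bounds for $\eta_n^N$ when $U$ is bounded above. All these results give sufficient conditions. We know of no earlier converse to a bound like \eqref{eq:WKJ}, and of no matching lower bound under drift conditions.

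\subsection{Setting and Main Result}

We assume that $\lambda^{-n}Q_n$ converges geometrically in a weighted norm to a rank-one kernel $h\otimes\mu$, and we write
\[
g_n:=\lambda^{-n}Q_n1,\qquad \sigma^2:=\mu(h^2)-1 .
\]
For each $\kappa\geq0$ we introduce a drift condition (A2$_\kappa$) on $\X^2$, which becomes weaker as $\kappa$ increases. For $\kappa=1$ the results are as follows.
\begin{itemize}
\item Under (A2$_1$), for all $x$, all $n\geq1$ and all $N\geq cn$,
\begin{equation}\label{eq:intro}
\Big|\RV_{n,N}(x)-\big(e^{\sigma^2n/N}-1\big)\Big|\leq\frac cN\,\frac{\Psi(x)}{g_n^2(x)},
\end{equation}
where $\Psi$ is read off from the drift functions (Theorem \ref{thm:var}).
\item Condition (A2$_1$) holds if and only if a linear variance bound holds for all potentials uniformly close to $U$. If the bound holds for $U$ alone, then (A2$_1$) holds for potentials arbitrarily close to $U$ (Theorem \ref{thm:conv}).
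\end{itemize}
The main term in \eqref{eq:intro} is the variance of the lognormal limit found by \citet{BDD14} in their setting.

Assumptions (H1)--(H5) imply (A2$_0$), and in that case \eqref{eq:intro} gives, with no burn-in,
\begin{equation}\label{eq:better}
\RV_{n,N}(x)\leq\frac1N\Big(2\sigma^2n+c\,\frac{v^{1+\epsilon}(x)}{g_n^2(x)}\Big),\qquad N\geq cn.
\end{equation}
This implies \eqref{eq:WKJ}. The term depending on $x$ is smaller by a factor $v(x)$, and it is added to $n$ instead of multiplying it. Moreover, the second inequality in \eqref{eq:two} is not needed for \eqref{eq:intro} when $\delta\geq1/2$. For every $\delta<1/2$ the linear bound can fail without it.

Section \ref{sec:met} states the assumptions and Section \ref{sec:var} the two theorems, together with their deduction from two propositions. Section \ref{sec:ex} gives criteria for (A2$_\kappa$) and three examples. The remaining proofs are in Appendices \ref{app:A} and \ref{app:B}.

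\section{Multiplicative Ergodicity}\label{sec:met}

\subsection{Notations and Conventions}

All functions and sets are measurable. Given $v=e^V:\X\to[1,\infty)$, let $\mathcal L_v$ be the Banach space with norm $\|\varphi\|_v:=\sup|\varphi|/v$, and let $C_d:=\{V\leq d\}$. A function on $\X$, or on $\X^2$, is called \emph{locally bounded} if it is bounded on each $C_d$, or on each $C_d\times C_d$. We write $\varphi\otimes\varphi'(x,y):=\varphi(x)\varphi'(y)$ and
\[
\QQ F(x,y):=\int Q(x,dx')Q(y,dy')F(x',y').
\]
A bar denotes a tensor square: $\bar v=v\otimes v$, $\bar h=h\otimes h$, $\bar\mu=\mu\otimes\mu$. The letter $c$ stands for a finite positive constant which may change from line to line. It may depend on the model, but not on $N$, on the state, or on any time or summation index.

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[\textbf{(A1)}] There are $v\geq1$, $\lambda>0$, $h\in\mathcal L_v$, a probability measure $\mu$ with $\mu(v)<\infty$, and $r_0\in(0,1)$ such that
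\begin{equation}\label{eq:MET}
\|\lambda^{-n}Q_n\varphi-h\,\mu(\varphi)\|_v\leq c\,r_0^n\|\varphi\|_v,\qquad n\geq0,\ \varphi\in\mathcal L_v .
\end{equation}
In addition, $\inf_{n\geq0}\inf_{x\in C_d}g_n(x)>0$ for every $d$.
\end{itemize}
Under (A1) we have $h=\lim g_n>0$, $Qh=\lambda h$, $\mu Q=\lambda\mu$ and $\mu(h)=1$. Criteria for \eqref{eq:MET} which need only a geometric drift are given by \citet{CV20} and \citet{BCGM22}. The next assumption has a parameter $\kappa\geq0$.
\begin{itemize}
\item[\textbf{(A2$_\kappa$)}] There are $\rho\in(0,1)$, $b<\infty$, a set $K\subset\X^2$ and functions $1\leq F_0\leq F_1\leq\cdots$ on $\X^2$ with the following properties. The limit $F_\infty:=\sup_sF_s$ is locally bounded, $\bar v\leq bF_0$ on $K$, and for all $s\geq0$,
\begin{align}
\QQ F_s&\leq\rho\lambda^2F_s+b\,\I_K\bar v,\label{eq:drift}\\
\QQ F_s(x,x)&\leq b\,(s+1)^\kappa F_{s+1}(x,y),\qquad x,y\in\X.\label{eq:coal}
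\end{align}
\end{itemize}
When this holds we put $\Psi(x):=\lambda^{-2}\QQ F_\infty(x,x)$. By \eqref{eq:drift}, $\Psi(x)\leq cF_\infty(x,x)$, so $\Psi$ is locally bounded.

\begin{rem}
The usual choice is $K=C_d\times C_d$. Then $\bar v$ is bounded on $K$, and \eqref{eq:drift} is an ordinary geometric drift condition for two independent lines. Inequality \eqref{eq:coal} bounds the cost of the $(s+1)$th coalescence. One function $F_s=F$ often suffices when $\kappa=0$. Using a scale of weights, with a controlled loss at each step, is analogous to Ovsyannikov's approach to the Cauchy-Kovalevskaya theorem.
\end{rem}

For comparison, these are the assumptions of \citet{WKJ12}, in which $\mathcal B(\X)$ is countably generated, $V\geq1$ is unbounded, and $d$ ranges over all sufficiently large numbers.
\begin{itemize}
\item[(H1)] $Q$ is $\psi$-irreducible and aperiodic.
\item[(H2)] There are $m_0\geq1$ and $\delta\in(0,1)$ such that, for each $d$, $Qv\leq v^{1-\delta}e^{b_d\I_{C_d}}$ with $b_d<\infty$. Also $Q_{m_0}(x,C_d)>0$ for all $x$, and $Q_{m_0}(x,\cdot)\geq\epsilon_d\nu_d$ for $x\in C_d$, where $\epsilon_d>0$ and $\nu_d$ is a probability measure with $\nu_d(v)<\infty$ and $\nu_d(C_d)>0$.
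\item[(H3)] $\max(U,0)\leq cV$.
\item[(H4)] There is $t_0\geq1$ such that, for each $d$, the measures $\mathbb P_x(X_{t_0}\in\cdot\,;\ X_1,\dots,X_{t_0}\in C_d)$, $x\in C_d$, are dominated by a single measure which integrates $v$.
\item[(H5)] There are $0<\epsilon_0<\epsilon$ such that, for each $d$, $Q(v^{1+\epsilon})\leq v^{\epsilon-\epsilon_0}e^{b^*_d\I_{C_d}}$ with $b_d^*<\infty$.
\end{itemize}

\subsection{Results}

The following lemmas are proved in Appendix \ref{app:A}. The first places (H1)--(H4) inside our setting.

\begin{lem}\label{lem:H}
Assumptions (H1)--(H4) imply (A1) with the same $v$.
\end{lem}

The second says that (A1) is an open condition on the potential. Here and below, $M$ and $v$ stay fixed when $U$ is varied.

\begin{lem}\label{lem:pert}
Assume (A1). There is $\eta_0>0$ such that every $U'$ with $\sup|U'-U|\leq\eta_0$ satisfies (A1), with an eigenvalue $\lambda'$ obeying $|\log(\lambda'/\lambda)|\leq\sup|U'-U|$. For any set $C$, the eigenvalue $\lambda(\eta)$ of the potential $U+\eta\I_C$ satisfies
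\[
\log\lambda(\eta)=\log\lambda+\eta\,\mu(h\I_C)+o(\eta),\qquad\eta\to0.
\]
\end{lem}

The third is a multiplicative ergodic theorem for pairs, with constants that do not depend on $s$.

\begin{lem}\label{lem:pair}
Assume (A1) and (A2$_\kappa$), and put $A:=\lambda^{-2}\QQ$. Then $\bar h\leq cF_0$ and $\sup_s\bar\mu(F_s)<\infty$. There is $r\in(0,1)$ such that, for all $s,m\geq0$ and $|f|\leq F_s$,
\[
|A^mf-\bar h\,\bar\mu(f)|\leq c\,r^mF_s .
\]
\end{lem}

\section{Non-Asymptotic Variance}\label{sec:var}

\subsection{Tensor Product Functionals}

Let $DF(x,y):=F(x,x)$ be the coalescence operator. With $A=\lambda^{-2}\QQ$, define
\[
B:=DA,\qquad T:=\Big(1-\frac1N\Big)A+\frac1NB .
\]
The expansion of \citet{CDG11} can be written as
\begin{equation}\label{eq:second}
1+\RV_{n,N}(x)=\frac{T^n1(x,x)}{g_n^2(x)} .
\end{equation}
We recall the reason. Put $J:=(1-1/N)\mathrm{Id}+D/N$. Separating equal from distinct particle indices shows that, for $F\geq0$, the conditional mean of $(\gamma^N_{n,x})^{\otimes2}(F)$ given the past is $(\gamma^N_{n-1,x})^{\otimes2}(\QQ JF)$. Hence $\mathbb E_x^N[\gamma^N_{n,x}(1)^2]=(\QQ J)^n1(x,x)$. This equals $\lambda^{2n}T^n1(x,x)$, because $J1=1$ and $JF(x,x)=F(x,x)$. Unbiasedness then gives \eqref{eq:second}.

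Keeping only the term $N^{-n}B^n$ of $T^n$ gives the lower bound
\begin{equation}\label{eq:lower}
1+\RV_{n,N}(x)\geq\frac{\mathbb E_x\big[\exp\big(2\sum_{k=0}^{n-1}U(X_k)\big)\big]}{N^n\,\gamma_{n,x}(1)^2}.
\end{equation}

\subsection{The Variance Formula and its Converse}

\begin{thm}\label{thm:var}
Assume (A1) and (A2$_\kappa$) for some $\kappa\geq0$. Then $\sigma^2<\infty$, and there is $c<\infty$ with the following property. For all $n\geq1$ and $N\geq cn^\kappa$ there is a number $t_{n,N}$ such that
\begin{equation}\label{eq:main}
\Big|t_{n,N}-\frac{\sigma^2n}{N}\Big|\leq\frac{cn}{N^2},\qquad
\Big|\frac{1+\RV_{n,N}(x)}{e^{t_{n,N}}}-1\Big|\leq\frac cN\,\frac{\Psi(x)}{g_n^2(x)}\quad\text{for all }x\in\X .
\end{equation}
If $N\geq cn^{\max(\kappa,1)}$, then \eqref{eq:intro} holds and
\begin{equation}\label{eq:linear}
\RV_{n,N}(x)\leq\frac1N\Big(2\sigma^2n+c\,\frac{\Psi(x)}{g_n^2(x)}\Big).
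\end{equation}
\end{thm}

When $\kappa=0$, \eqref{eq:main} holds for all $n$ once $N$ exceeds a fixed constant. For the converse, consider two properties of a potential.
\begin{itemize}
\item[\textbf{(P1$_\kappa$)}] There are $c<\infty$ and a locally bounded function $\Phi$ such that, for all $x$, $n\geq1$ and $N\geq cn^\kappa$,
\[
\RV_{n,N}(x)\leq\Phi(x)\,\frac nN\,e^{cn/N}.
\]
\item[\textbf{(P2$_\kappa$)}] For every $\beta>0$ there are arbitrarily large $a$ for which the function $\sup_{n\geq1}e^{-\beta n}\RV_{n,\lceil an^\kappa\rceil}$ is locally bounded.
\end{itemize}
For $\kappa=1$ the exponential factor is at most $e$, so (P1$_1$) is the linear variance bound. Property (P2$_\kappa$) only excludes exponential growth at a fixed rate, and it clearly follows from (P1$_\kappa$).

\begin{thm}\label{thm:conv}
Assume (A1) and let $\kappa\geq0$. The following are equivalent.
\begin{itemize}
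\item[(i)] (A2$_\kappa$) holds for $U$.
\item[(ii)] (P1$_\kappa$) holds for every $U'$ with $\sup|U'-U|$ small enough.
\item[(iii)] (P2$_\kappa$) holds for every $U'$ with $\sup|U'-U|$ small enough.
\end{itemize}
Moreover, if (P2$_\kappa$) holds for $U$, then there is $d$ such that (A2$_\kappa$) holds for $U+\eta\I_{C_d}$ for all small $\eta>0$.
\end{thm}

\begin{rem}
Give the potentials satisfying (A1) the topology of uniform convergence. Those satisfying (A2$_\kappa$) form an open set, on which \eqref{eq:main} holds. Outside the closure of this set even (P2$_\kappa$) fails. The theorem leaves undecided only the boundary, which is nowhere dense.
\end{rem}

\subsection{Construction of the Proofs}

\citet{CDG11} and \citet{WKJ12} bound each term of $T^n$ with $s$ coalescences by a multiple of $c^s$. That loses the leading constant, and such a bound can be false under (A2$_1$). We first remove the rank-one part of $A$ and expand only what is left. Put
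\[
\Pi f:=\bar h\,\bar\mu(f),\qquad R:=A-\Pi,\qquad\Delta:=B-A,\qquad S:=R+\Delta/N,
\]
so that $T=\Pi+S$. By \eqref{eq:coal} and Lemma \ref{lem:pair}, these operators act on the space of functions dominated by a multiple of some $F_s$. On this space
\begin{equation}\label{eq:alg}
R\bar h=0,\qquad\bar\mu R=0,\qquad R^m=A^m-\Pi\quad(m\geq1).
\end{equation}
Since $h^2\otimes1=B\bar h\leq cF_1$, we have $\bar\mu(\Delta\bar h)=\sigma^2<\infty$. Since $\bar h=A\bar h\leq cAF_0$ and $A^{n-1}1\leq cF_0$, we also have
\begin{equation}\label{eq:hPsi}
h^2\leq c\Psi,\qquad g_n^2\leq c\Psi\quad(n\geq1).
\end{equation}
The two propositions and the lemma below are proved in Appendix \ref{app:B}.

\begin{prop}\label{prop:S}
Assume (A1) and (A2$_\kappa$). There are $q\in(r,1)$ and $c<\infty$ such that, for $k\geq1$, $N\geq ck^\kappa$, $f\in\{1,\bar h\}$ and $x\in\X$,
\begin{equation}\label{eq:S1}
|(S^k-R^k)f(x,x)|\leq\frac{c\,q^k}{N}\Psi(x),\qquad|\bar\mu(S^kf)|\leq\frac{c\,q^k}N .
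\end{equation}
If also $k\geq2$, then $|\bar\mu(S^k\bar h)|\leq c\,q^k/N^2$.
\end{prop}

\begin{lem}\label{lem:renew}
Let $q\in(0,1)$, and suppose that $a_1=1$, $a_2=\sigma^2/N$ and $|a_k|\leq c\,q^k/N^2$ for $3\leq k\leq n$. Define $u_0:=1$ and $u_j:=\sum_{k=1}^ja_ku_{j-k}$, so that $u_1=1$. There is $c'$, depending only on $\sigma^2$, $c$ and $q$, such that for $N\geq c'$,
\[
u_j>0,\qquad\Big|\log\frac{u_j}{u_{j-1}}-\frac{\sigma^2}N\Big|\leq\frac{c'}{N^2},\qquad2\leq j\leq n .
\]
\end{lem}

\begin{prop}\label{prop:conv}
Assume (A1) and (P2$_\kappa$). For every $\rho>1$ there are functions $1\leq F_0\leq F_1\leq\cdots$, with $F_\infty$ locally bounded, which satisfy \eqref{eq:coal} for some $b$ and $\QQ F_s\leq\rho\lambda^2F_s$ for all $s$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $N\geq cn^\kappa$ with $c$ large. We use a first-entrance, last-exit decomposition relative to a rank-one kernel, as in \citet{N84}. Expand $(\Pi+S)^n$ into words in the letters $\Pi$ and $S$. Put $a_k:=\bar\mu(S^{k-1}\bar h)$, so that $\Pi S^{k-1}\Pi=a_k\Pi$. The words of length $j+1$ which begin and end with $\Pi$ then sum to $u_j\Pi$, with $u_j$ as in Lemma \ref{lem:renew}. Splitting each word at its first and last $\Pi$ gives
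\begin{equation}\label{eq:decomp}
T^n1(x,x)=S^n1(x,x)+\sum_{\substack{i,k\geq0\\ i+k\leq n-1}}S^i\bar h(x,x)\;u_{n-1-i-k}\;\bar\mu(S^k1).
\end{equation}

By \eqref{eq:alg}, $a_1=1$ and $a_2=\sigma^2/N$. Proposition \ref{prop:S} supplies the remaining hypothesis of Lemma \ref{lem:renew}. Set
\[
t=t_{n,N}:=\sigma^2/N+\log u_n .
\]
The lemma gives the first inequality in \eqref{eq:main}. It also gives $|\log u_{n-m}-t|\leq c(m+1)/N$ for $0\leq m\leq n$. For $N$ larger than a constant, it follows that
\begin{equation}\label{eq:u}
|e^{-t}u_{n-m}-1|\leq\frac{c(m+1)}{N}e^{c(m+1)/N}\leq\frac cN\,q^{-m/2},\qquad0\leq m\leq n .
\end{equation}

Multiply \eqref{eq:decomp} by $e^{-t}$, and write $O(\Psi/N)$ for a quantity of modulus at most $c\Psi(x)/N$. There are three contributions.
\begin{itemize}
\item The term $i=k=0$ is $h^2(x)e^{-t}u_{n-1}=h^2(x)+O(\Psi/N)$, by \eqref{eq:hPsi} and \eqref{eq:u}.
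\item For $(i,k)\neq(0,0)$, \eqref{eq:alg}--\eqref{eq:S1} give $|S^i\bar h(x,x)\bar\mu(S^k1)|\leq c\,q^{i+k}\Psi(x)/N$. Also $e^{-t}u_{n-1-i-k}\leq c\,q^{-(i+k)/2}$. These terms therefore sum to $O(\Psi/N)$.
\item We have $R^n1=A(A^{n-1}1-\bar h)$, so $|R^n1(x,x)|\leq c\,q^n\Psi(x)$ by Lemma \ref{lem:pair}. By \eqref{eq:u} with $m=n$, $|e^{-t}-1|\leq c\,q^{-n/2}/N$. Together with \eqref{eq:S1} this yields
\[
e^{-t}S^n1(x,x)=R^n1(x,x)+O(\Psi/N)=g_n^2(x)-h^2(x)+O(\Psi/N).
\]
\end{itemize}
Thus $e^{-t}T^n1(x,x)=g_n^2(x)+O(\Psi/N)$, and \eqref{eq:second} completes the proof of \eqref{eq:main}.

If also $N\geq cn$, then $t$ is bounded and $|e^t-e^{\sigma^2n/N}|\leq c/N$. Now \eqref{eq:intro} follows from \eqref{eq:main} and \eqref{eq:hPsi}. Finally, \eqref{eq:linear} follows because $e^y-1\leq2y$ for $y\in[0,1]$.
\end{proof}

Proposition \ref{prop:conv} gives a drift rate slightly above $\lambda^2$, whereas (A2$_\kappa$) needs a rate below it. To close the gap we raise the potential by $\eta$ on a large set $C$. This multiplies $\lambda^2$ by almost $e^{2\eta}$, while off $C\times C$ it multiplies $\QQ$ by at most $e^\eta$.

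\begin{proof}[Proof of Theorem \ref{thm:conv}]
Assume (i), and let $\sup|U'-U|\leq\eta\leq\eta_0$. By Lemma \ref{lem:pert}, $U'$ satisfies (A1) and $\lambda^2\leq e^{2\eta}(\lambda')^2$. Its pair kernel is at most $e^{2\eta}\QQ$. Hence the same functions $F_s$ verify (A2$_\kappa$) for $U'$ as soon as $\rho e^{4\eta}<1$. Applying \eqref{eq:main} to $U'$, with all quantities now referring to that potential, gives
\[
\RV_{n,N}\leq e^{cn/N}\,\frac{cn+c\Psi/g_n^2}{N},\qquad N\geq cn^\kappa .
\]
Since $\Psi/\inf_ng_n^2$ is locally bounded, (ii) follows. That (ii) implies (iii) is immediate.

For the other two assertions, choose $C=C_d$ with $\mu(h\I_C)>1/2$. This is possible because $\mu(h)=1$. Let $U_\eta:=U+\eta\I_C$. By Lemma \ref{lem:pert}, for all small $\eta>0$ both $(\eta_1,\eta_2)=(-\eta,0)$ and $(\eta_1,\eta_2)=(0,\eta)$ satisfy
\[
e^{\eta}\lambda(\eta_1)^2<\lambda(\eta_2)^2 .
\]
Suppose that (P2$_\kappa$) holds for $U_{\eta_1}$. Choose $\rho>1$ with $\rho':=\rho e^\eta\lambda(\eta_1)^2/\lambda(\eta_2)^2<1$, and take the functions $F_s$ which Proposition \ref{prop:conv} provides for $U_{\eta_1}$.

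The pair kernel of $U_{\eta_2}$ is that of $U_{\eta_1}$ multiplied by $e^{\eta\I_C(x)+\eta\I_C(y)}$. Off $C\times C$ it therefore maps $F_s$ to at most $\rho'\lambda(\eta_2)^2F_s$. On $C\times C$ it maps $F_s$ to at most $cF_\infty$, which is bounded there. Inequality \eqref{eq:coal} persists with a larger $b$. So $U_{\eta_2}$ satisfies (A2$_\kappa$) with $K=C\times C$.

The first choice of $(\eta_1,\eta_2)$ shows that (iii) implies (i). The second gives the last assertion.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Cases with a multiplicative drift assumption on $Q$}

Under a strong drift the functions $F_s$ can often be taken to be products.

\begin{lem}\label{lem:prod}
Assume (A1). Let $u\geq1$ and $1\leq w_0\leq w_1\leq\cdots$ be functions on $\X$, with $u$ and $w_\infty:=\sup_sw_s$ locally bounded. Let $\vartheta$ be a bounded function with $\sup_{x\notin C_d}\vartheta(x)\to0$ as $d\to\infty$. If for all $s$
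\[
Qu\leq\vartheta u,\qquad Qw_s\leq\vartheta w_s,\qquad Qu\cdot Qw_s\leq c\,(s+1)^\kappa w_{s+1},
\]
then (A2$_\kappa$) holds with $\Psi=\lambda^{-2}Qu\cdot Qw_\infty$.
\end{lem}

\begin{proof}
Take $F_s=w_s\otimes u$. Then $\QQ F_s\leq(\vartheta\otimes\vartheta)F_s$. For large $d$ we have $\vartheta\otimes\vartheta\leq\lambda^2/2$ off $K=C_d\times C_d$, which gives \eqref{eq:drift}. The third hypothesis and $u\geq1$ give \eqref{eq:coal}.
\end{proof}

\begin{cor}\label{cor:H}
Assume (H1)--(H4). Then (A1) and (A2$_0$) hold in each of the following cases:
\begin{itemize}
\item[(a)] $Q(v^a)\leq c\,v^{a-1+\delta}$ for some $a\geq1$;
\item[(b)] (H5) holds;
\item[(c)] $\delta\geq1/2$;
\item[(d)] $U$ is bounded above.
\end{itemize}
In case (b), \eqref{eq:better} holds.
\end{cor}

\begin{proof}
Lemma \ref{lem:H} gives (A1). For (a), apply Lemma \ref{lem:prod} with $u=v$, $w_s=v^a$ and $\vartheta=c\,v^{-\min(\delta,1-\delta)}$. This gives $\Psi\leq c\,v^a$. Cases (b) and (c) are instances of (a), with $a=1+\epsilon$ and $a=1$ respectively, and \eqref{eq:better} follows from \eqref{eq:linear}. In case (d), Jensen's inequality gives $Q(v^\delta)\leq c(Qv)^\delta\leq c\,v^{\delta(1-\delta)}$. We may then take $u=v^\delta$, $w_s=v$ and $\vartheta=c\,v^{-\delta^2}$.
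\end{proof}

The burn-in of \citet{WKJ12} is chosen so that $g_n(x)\geq h(x)/c$. Since also $h\leq cv$, \eqref{eq:better} implies \eqref{eq:WKJ}.

\subsubsection{Success Runs}

Let $\X=\{1,2,\dots\}$ and $0<\alpha<\beta$, and set
\[
U(x):=\alpha\log x,\qquad M(x,\{x+1\}):=\tfrac12x^{-\beta},\qquad M(x,\{1\}):=1-\tfrac12x^{-\beta}.
\]
With $V(x)=1+\beta\log x$ we have $Qv(x)\leq c\,x^\alpha$. Also $Q(x,\{1\})\geq1/2$, and the sets $C_d$ are finite. So (H1)--(H4) hold for any $\delta\in(0,1-\alpha/\beta)$.

\begin{prop}\label{prop:runs}
In this model each of (A2$_\kappa$) and (P1$_\kappa$) holds if and only if $\kappa\geq2\alpha-\beta$. In particular, the linear variance bound holds if and only if $2\alpha-\beta\leq1$.
\end{prop}

\begin{proof}
Let $\kappa\geq\max(2\alpha-\beta,0)$, and put $\tau_s(x):=\sum_{j=0}^sx^j/j!$. Then
\[
1\leq\tau_s(x)\leq e^x,\qquad\tau_s(x+1)\leq e\,\tau_s(x),\qquad x\tau_s(x)\leq(s+1)\tau_{s+1}(x),
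\]
the middle inequality because $\tau_s'\leq\tau_s$. Take $u(x)=x^\beta$ and $w_s(x)=x^\beta\tau_s(x)^\kappa$. Then $Qu\leq c\,x^\alpha$ and $Qw_s\leq c\,x^\alpha\tau_s^\kappa$, so
\[
Qu\cdot Qw_s\leq c\,x^\beta(x\tau_s)^\kappa\leq c\,(s+1)^\kappa w_{s+1}.
\]
Lemma \ref{lem:prod} with $\vartheta=c\,x^{\alpha-\beta}$ gives (A2$_\kappa$), and hence (P1$_\kappa$).

Conversely, let $0\leq\kappa<2\alpha-\beta$. Retain only the path $1,2,\dots,n$ in \eqref{eq:lower}. Since $\gamma_{n,1}(1)\leq c\lambda^n$ and $n!\geq(n/e)^n$,
\begin{equation}\label{eq:runs}
1+\RV_{n,N}(1)\geq\frac{(n!)^{2\alpha-\beta}}{c\,(2\lambda^2N)^n}\geq\frac1c\Big(\frac{n^{2\alpha-\beta}}{cN}\Big)^n .
\end{equation}
For $N$ of order $n^\kappa$ this grows faster than any exponential. So (P1$_\kappa$) fails, and with it (A2$_\kappa$).
\end{proof}

This has two consequences. First, the value $1/2$ in Corollary \ref{cor:H}(c) is sharp. Given $\delta<1/2$ and any $\kappa$, fix the ratio $\alpha/\beta\in(1/2,1-\delta)$ and take $\beta$ large. Then (H1)--(H4) hold with this $\delta$, and (P1$_\kappa$) fails.

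Secondly, when $0<2\alpha-\beta\leq1$, formula \eqref{eq:intro} holds although the variance grows super-exponentially for each fixed $N$, by \eqref{eq:runs}. No argument which bounds the terms with $s$ coalescences by $c^s$ can cover these models.

\subsubsection{Autoregression with Quadratic Cost}

Let $\X=\mathbb R$, $0<|\alpha|<1$ and $t_*:=1-|\alpha|$. Let $M(x,\cdot)$ be the normal law with mean $\alpha x$ and variance $1$, and let $U(x):=\theta x^2/2$ with $0<\theta<t_*^2$. This is the basic cost of risk-sensitive control \citep{Whittle90}. Write $e_t(x):=e^{tx^2/2}$ and $\ell(t):=\alpha^2t/(1-t)$. Then
\[
Qe_t=(1-t)^{-1/2}e_{\theta+\ell(t)}\quad(t<1),\qquad Qe_t=\infty\quad(t\geq1).
\]
On $[0,1)$ the function $t-\ell(t)$ has maximum $t_*^2$, attained at $t_*$. Hence $\theta+\ell(t_*)<t_*$, which gives the drift in (H2) for $V(x)=1+t_*x^2/2$. Assumption (H3) is clear. The rest of (H1)--(H4) holds because the transition density is continuous and positive.

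\begin{prop}
If $2\theta\leq(1-|\alpha|)^2$, then (A2$_0$) holds. Otherwise $\RV_{n,N}(x)=\infty$ for all $N$, all $x$ and all large $n$.
\end{prop}

\begin{proof}
Let $2\theta\leq t_*^2$. Put $G_0:=e_{t_*}\otimes1+1\otimes e_{t_*}$, $G_1:=AG_0$ and $G_2:=AG_1$. For $i=1,2$, the function $G_i$ is a multiple of $e_{p_i}\otimes e_{p_i'}+e_{p_i'}\otimes e_{p_i}$, where
\[
p_1=\theta+\ell(t_*),\qquad p_1'=\theta,\qquad p_2=\theta+\ell(p_1),\qquad p_2'=\theta+\ell(p_1').
\]
We have $p_1+p_1'\leq t_*$. As $\ell$ is increasing and strictly superadditive, $p_2+p_2'<2\theta+\ell(t_*)\leq t_*$. Therefore $G_2\leq G_0/4$ outside a compact set. For $F:=G_0+2G_1$ this gives $AF=G_1+2G_2\leq F/2$ outside a compact set. Also $AF(x,x)\leq c\,e_{t_*}(x)\leq cF(x,y)$. So (A2$_0$) holds with $F_s=F$.

Now let $2\theta>t_*^2$. Define $t_0=0$ and $t_{k+1}=2\theta+\ell(t_k)$ for as long as $t_k<1$. The numerator in \eqref{eq:lower} is a multiple of $e_{t_n}(x)$ while $t_n$ is defined, and is infinite afterwards. Since $t_{k+1}-t_k\geq2\theta-t_*^2>0$, the recursion stops after finitely many steps.
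\end{proof}

The threshold cannot be reached from (H1)--(H5), whatever the choice of $V$. Those assumptions give $g_2\,Q(v^{1+\epsilon})\leq c\,v^{1+\epsilon}$, so all powers of the kernel $g_2(x)Q(x,dy)$ have finite mass. Here $g_2$ is a multiple of $e_{\theta+\ell(\theta)}$, and the last argument then forces $2\theta+\ell(\theta)\leq t_*^2$.

\subsection{Cases without a multiplicative drift assumption on $Q$}

\begin{lem}\label{lem:geo}
Assume (A1) and that $Q(v^2)\leq\varrho v^2+cv$, where $0<\varrho\sup e^U<\lambda^2$. Then (A2$_0$) holds.
\end{lem}

\begin{proof}
Take $K=\X^2$ and $F_s=F:=v^2\otimes1+\bar v$. Then $\QQ F\leq(\varrho\sup e^U)F+c\bar v$. On the diagonal this is at most $cv^2(x)\leq cF(x,y)$.
\end{proof}

\subsubsection{Reflected Random Walk}

On $\X=\{0,1,\dots\}$, let $M$ move from $x$ to $x+1$ with probability $p\in(0,1/2)$, and to $\max(x-1,0)$ otherwise. The function $\Lambda(z):=pz+(1-p)/z$ decreases on $[1,z_0]$, where $z_0:=\sqrt{(1-p)/p}$, from $1$ to $\varrho:=2\sqrt{p(1-p)}$. Fix $z\in(1,z_0)$ and kill the walk at the origin only:
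\[
e^{U(0)}:=\frac{\Lambda(z)}{pz+1-p}<1,\qquad U(x):=0\quad(x\geq1).
\]
Then $z^x$ is an eigenfunction of $Q$ with eigenvalue $\lambda=\Lambda(z)$. The Markov kernel $\lambda^{-1}z^{-x}Q(x,\{y\})z^y$ is irreducible and aperiodic. For $z_1\in(z,z_0]$ it multiplies the function $(z_1/z)^x$ by $\Lambda(z_1)/\lambda<1$ away from the origin. It is therefore geometrically ergodic in the norm weighted by that function \citep[Theorem 16.0.1]{MT09}. As the sets $C_d$ are finite, (A1) follows with $v(x)=z_1^x$.

\begin{prop}
If $\lambda^2>\varrho$, then (A2$_0$) holds with $z_1=\sqrt{z_0}$. If $\lambda^2<\varrho$, then (P1$_\kappa$) fails for every $\kappa$.
\end{prop}

\begin{proof}
In the first case, Jensen's inequality gives $\Lambda(\sqrt{z_0})\leq\sqrt\varrho<\lambda$, so $\sqrt{z_0}>z$. Since $Q(v^2)=\varrho v^2$ away from the origin, Lemma \ref{lem:geo} applies.

In the second case, let $m$ be even and $n=m^2$. Retain in $T^n$ only the word $(BA^{m-1})^m$, noting that $BA^{m-1}(\varphi\otimes1)=\lambda^{-2m}(Q_m1\cdot Q_m\varphi)\otimes1$. We have
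\[
Q_m1(0)\geq Q_m(0,\{m\})=e^{U(0)}p^m,\qquad Q_m1(m)=1,\qquad Q_m(m,\{m\})=\binom{m}{m/2}\frac{\varrho^m}{2^m}\geq\frac{\varrho^m}{m+1}.
\]
Hence
\[
1+\RV_{n,N}(0)\geq\frac1c\Big[\Big(1-\frac1N\Big)\frac{\varrho}{\lambda^2}\Big]^n\Big[\frac{p^2}{N(m+1)}\Big]^m .
\]
This grows exponentially in $n$ whenever $N\to\infty$ with $\log N=o(\sqrt n)$, which rules out (P1$_\kappa$).
\end{proof}

In this model $\mu(\{x\})$ is proportional to $(pz/(1-p))^x$ for $x\geq1$, so $\sigma^2<\infty$ exactly when $pz^3<1-p$. In that case the inequalities $1\leq c\bar h$ and $\delta_{(0,0)}\leq c\bar\mu$ bound each word with a single $B$, evaluated at $(0,0)$, by $c\bar\mu(B\bar h)<\infty$. Thus $\lim_{N\to\infty}N\RV_{n,N}(0)\leq cn$.

For $p=1/10$ and $z=2$ we have both $pz^3<1-p$ and $\lambda^2=0.4225<0.6=\varrho$. The potential is then bounded, (A1) holds and the asymptotic variance is at most linear in $n$, yet no polynomial number of particles keeps the variance bounded. So (A2$_\kappa$) cannot be replaced by the finiteness of $\sigma^2$.

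\section{Summary}

For multiplicatively ergodic models, one drift condition on pairs decides whether the linear variance bound holds in a way that is stable under bounded perturbation of the potential. When it does, the relative variance is determined up to $O(1/N)$, uniformly over horizons $n\leq N/c$.

The results concern time-homogeneous models with multinomial selection, and the constants other than $\sigma^2$ are not explicit. Potentials on the boundary of the set defined by (A2$_\kappa$) remain to be classified.

\appendix

\section{Proofs for Section \ref{sec:met}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:H}]
Theorem 2.2 of \citet{WKJ12} states that (H1)--(H4) imply \eqref{eq:MET}, and its proof records that $h>0$ everywhere. By (H2), $h\geq\lambda^{-m_0}\epsilon_d\nu_d(h)>0$ on $C_d$, and $h=\lambda^{-1}Qh\leq c\,v^{1-\delta}$. H\"older's inequality gives
\[
h=\lambda^{-n}Q_nh\leq c\,g_n^\delta\,(\lambda^{-n}Q_nv)^{1-\delta}\leq c\,g_n^\delta\,v^{1-\delta}.
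\]
Hence $g_n$ is bounded away from zero on $C_d$, uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
By \eqref{eq:MET}, $\lambda$ is a simple eigenvalue of $Q$ on the complexification of $\mathcal L_v$, and the rest of the spectrum has modulus at most $r_0\lambda$. The kernel $Q'=e^{U'}M$ is within $c(e^{\eta_0}-1)$ of $Q$ in operator norm.

We use the perturbation theory of isolated eigenvalues \citep[Sections IV.3 and VII.1]{Kato}. For small $\eta_0$, $Q'$ has one simple eigenvalue $\lambda'$ near $\lambda$, and the rest of its spectrum has modulus at most $(1+r_0)\lambda/2<|\lambda'|$. The corresponding rank-one projection $P'$ tends in norm to $h\otimes\mu$ as $\eta_0\to0$. Since $Q'$ is real, $\lambda'$ is real, and hence positive.

It follows that $(\lambda')^{-n}Q'_n\to P'$ geometrically in norm. So $P'$ is a non-negative kernel, and we can write $P'=h'\otimes\mu'$ with $h'=P'1$ and $\mu'$ a probability measure integrating $v$. This is \eqref{eq:MET} for $U'$. The bound on $\log(\lambda'/\lambda)$ follows by comparing $Q_n'1$ with $Q_n1$. The family $e^{\eta\I_C}Q$ is analytic in $\eta$, and the first-order formula for a simple eigenvalue gives $\frac{d}{d\eta}\lambda(\eta)|_{\eta=0}=\mu(\I_CQh)=\lambda\mu(h\I_C)$.

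It remains to bound $g'_n:=(\lambda')^{-n}Q'_n1$ from below. Fix $d_0$ with $\mu(C_{d_0})>0$. For small $\eta_0$, $h'$ is bounded away from zero on $C_{d_0}$, because $h$ is. Given $d$, \eqref{eq:MET} provides $m$ with $\inf_{x\in C_d}Q_m(x,C_{d_0})>0$. Hence $h'=(\lambda')^{-m}Q'_mh'$ is bounded away from zero on $C_d$. Now $g_n'\to h'$ uniformly on $C_d$, which deals with large $n$. For each of the finitely many other $n$, use $g'_n\geq e^{-2n\eta_0}g_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Write $F=F_s$; no constant below depends on $s$. Applying \eqref{eq:MET} in one coordinate at a time gives
\begin{equation}\label{eq:MET2}
|A^m\varphi-\bar h\,\bar\mu(\varphi)|\leq c\,r_0^m\bar v\qquad\text{whenever }|\varphi|\leq\bar v.
\end{equation}
Iterating \eqref{eq:drift} therefore gives $A^mF\leq\rho^mF+c\bar v$. Letting $m\to\infty$ in $A^m(\min(F,L))$ shows that $\bar h\,\bar\mu(\min(F,L))\leq c\bar v$ for every $L$. Evaluating at one fixed point gives $\bar\mu(F)\leq c$.

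On $K$ we have $A^m1\leq c\bar v\leq c_1F_0$ for all $m$, for some $c_1\geq1$. Off $K$ we have $AF_0\leq F_0$. By induction on $m$, $A^m1\leq c_1F_0$ everywhere, and in the limit $\bar h\leq c_1F_0$.

Let $|f|\leq F$ and $E_m:=A^mf-\bar h\,\bar\mu(f)$. Put $f_0:=f$. For $j\geq1$, let $f_j$ be $Af_{j-1}$ truncated to the interval $[-\rho^jF,\rho^jF]$, and let $\varphi_j:=Af_{j-1}-f_j$. By \eqref{eq:drift}, $|\varphi_j|\leq c\rho^j\bar v$. Now $A^mf=f_m+\sum_{j=1}^mA^{m-j}\varphi_j$ and $\bar\mu A=\bar\mu$, so
\[
E_m=f_m-\bar h\,\bar\mu(f_m)+\sum_{j=1}^m\big(A^{m-j}\varphi_j-\bar h\,\bar\mu(\varphi_j)\big).
\]
Fix $r$ with $\max(\rho,r_0)<r<1$. By \eqref{eq:MET2}, $|E_m|\leq c\,r^m(F+\bar v)$.

Hence there is $c_2$ such that $|E_m|\leq c_2r^mF$ on $K$ for all $m$, and $|E_0|\leq c_2F$ everywhere. Suppose that $|E_{m-1}|\leq c_2r^{m-1}F$ everywhere. Then off $K$,
\[
|E_m|=|AE_{m-1}|\leq c_2r^{m-1}\rho F\leq c_2r^mF .
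\]
The claim follows by induction.
\end{proof}

\section{Proofs for Section \ref{sec:var}}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:S}]
Let $|\varphi|\leq F_s$. By Lemma \ref{lem:pair}, \eqref{eq:coal} and $F_s\leq F_{s+1}$,
\begin{equation}\label{eq:letters}
|R^m\varphi|\leq c\,r^mF_s\quad(m\geq0),\qquad|\Delta\varphi|\leq c\,(s+1)^\kappa F_{s+1}.
\end{equation}
On the diagonal, by \eqref{eq:hPsi},
\begin{equation}\label{eq:diag}
\Delta\varphi(x,x)=0,\qquad|R\varphi(x,x)|\leq AF_s(x,x)+c\,h^2(x)\leq c\Psi(x).
\end{equation}

Let $W=R^{m_0}\Delta R^{m_1}\cdots\Delta R^{m_j}$ be a word of length $k\geq1$ with $j$ letters $\Delta$, so that $\sum m_i=k-j$. Let $f\in\{1,\bar h\}$, so that $|f|\leq cF_0$. By \eqref{eq:letters} and $j!\leq k^j$,
\[
|Wf|\leq c^{j+1}r^{k-j}(j!)^\kappa F_j\leq c\,r^k(ck^\kappa)^jF_j .
\]
Integrate this against $\bar\mu$. Separately, apply it to $W$ with its leftmost letter removed, and then use \eqref{eq:diag}. We obtain a constant $c_3$ such that
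\begin{equation}\label{eq:word}
|\bar\mu(Wf)|\leq c\,r^k(c_3k^\kappa)^j,\qquad|Wf(x,x)|\leq c\,r^k(c_3k^\kappa)^j\,\Psi(x).
\end{equation}

In $S^k=(R+\Delta/N)^k$ there are $\binom kj$ words with $j$ letters $\Delta$, each with coefficient $N^{-j}$. Put $y:=c_3k^\kappa/N$ and $q:=r^{1/4}$. If $N/k^\kappa$ is large enough, then $r(1+y)\leq q^2$. For $i\in\{1,2\}$ we then have
\begin{equation}\label{eq:binom}
r^k\sum_{j\geq i}\binom kjy^j\leq r^k(ky)^i(1+y)^k\leq\frac{c\,k^{i(1+\kappa)}q^{2k}}{N^i}\leq\frac{c\,q^k}{N^i}.
\end{equation}
The difference $S^k-R^k$ consists of the words with $j\geq1$, and $\bar\mu R^k=0$. So \eqref{eq:word} and \eqref{eq:binom} with $i=1$ give \eqref{eq:S1}.

By \eqref{eq:alg}, $\bar\mu(W\bar h)=0$ unless $W$ both begins and ends with $\Delta$. For $k\geq2$ this forces $j\geq2$, and the last claim follows from \eqref{eq:binom} with $i=2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:renew}]
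Put $y:=(\sigma^2+1)/N$, and take $N$ so large that $1-y\geq q^{1/2}$. Let $2\leq j\leq n$, and suppose that $u_i/u_{i-1}\in[1-y,1+y]$ for $1\leq i<j$. This is true for $j=2$. Then $0<u_{j-k}/u_{j-1}\leq q^{-k/2}$ for $1\leq k\leq j$, and $|u_{j-2}/u_{j-1}-1|\leq yq^{-1/2}$. Dividing the recursion by $u_{j-1}$ gives
\[
\Big|\frac{u_j}{u_{j-1}}-1-\frac{\sigma^2}N\Big|\leq\frac{\sigma^2y}{Nq^{1/2}}+\frac c{N^2}\sum_{k\geq3}q^{k/2}=\frac{c_4}{N^2},
\]
where $c_4$ depends only on $\sigma^2$, $c$ and $q$. For $N\geq c_4$ this puts $u_j/u_{j-1}$ in $[1-y,1+y]$, so the induction continues. Taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
We adapt the classical construction of a drift function as a resolvent sum \citep{N84,MT09}, treating each number of coalescences separately. Let $P_{n,s}$ be the sum of $W1$ over all words $W$ of length $n$ in $A$ and $B$ with exactly $s$ letters $B$. Thus $P_{0,0}=1$, $P_{n,s}=0$ unless $0\leq s\leq n$, and
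\begin{equation}\label{eq:P}
P_{n+1,s}=AP_{n,s}+BP_{n,s-1},\qquad T^n1=\sum_{s=0}^nN^{-s}(1-1/N)^{n-s}P_{n,s}.
\end{equation}

Put $\beta:=\frac14\log\rho$, and choose $a\geq\max(2,2/\beta)$ as in (P2$_\kappa$). For $n\geq1$ take $N=\lceil an^\kappa\rceil$. Then $N\leq2an^\kappa$ and $(1-1/N)^{-n}\leq e^{2n/N}\leq e^{\beta n}$. Let $c_d$ denote constants depending on $d$. By \eqref{eq:second} and \eqref{eq:P},
\begin{equation}\label{eq:Pbound}
P_{n,s}(x,y)\leq c_d\,e^{2\beta n}(2an^\kappa)^s
\end{equation}
whenever $x=y\in C_d$.

A function $Bf$ does not depend on its second argument. Hence each $W1$ has the form $\varphi(x)g_m(y)$ with $\varphi\geq0$, where $m$ is the number of consecutive letters $A$ at the left end of $W$. By (A1), $g_m(y)/g_m(x)\leq c_d$ for $x,y\in C_d$. So \eqref{eq:Pbound} holds on all of $C_d\times C_d$, with a larger $c_d$.

Let $G_s:=\sum_{n\geq0}\rho^{-n}P_{n,s}$. Then $G_0\geq1$, and \eqref{eq:P} gives $AG_s\leq\rho G_s$ and $BG_s\leq\rho G_{s+1}$. Choose $\tau>0$ with $\kappa\tau\leq\beta$, put $L:=4a\tau^{-\kappa}$, and define
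\[
F_s:=\sum_{j=0}^s\frac{G_j}{L^j(j!)^\kappa}.
\]
These functions are at least $1$ and increase with $s$. They satisfy
\[
AF_s\leq\rho F_s,\qquad BF_s\leq\rho L(s+1)^\kappa F_{s+1},
\]
and the second inequality is \eqref{eq:coal}. Finally, $n^j/j!\leq\tau^{-j}e^{\tau n}$, so \eqref{eq:Pbound} shows that on $C_d\times C_d$,
\[
F_\infty\leq1+c_d\sum_{n\geq1}e^{-2\beta n}\sum_{j\geq0}\Big(\frac{2a}L\Big)^j\Big(\frac{n^j}{j!}\Big)^\kappa\leq1+2c_d\sum_{n\geq1}e^{-\beta n}<\infty .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bansaye et~al.(2022)]{BCGM22}
V.~Bansaye, B.~Cloez, P.~Gabriel and A.~Marguet. A non-conservative Harris ergodic theorem. \emph{J. London Math. Soc.}, 106, 2022.

\bibitem[B\'erard et~al.(2014)]{BDD14}
J.~B\'erard, P.~Del~Moral and A.~Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19, 2014.

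\bibitem[C\'erou et~al.(2011)]{CDG11}
F.~C\'erou, P.~Del~Moral and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman-Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 2011.

\bibitem[Champagnat and Villemonais(2020)]{CV20}
N.~Champagnat and D.~Villemonais. Practical criteria for $R$-positive recurrence of unbounded semigroups. \emph{Electron. Commun. Probab.}, 25, 2020.

\bibitem[Del~Moral(2004)]{DM04}
P.~Del~Moral. \emph{Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem[Del~Moral et~al.(2026)]{DGJ26}
P.~Del~Moral, M.~Gerber and A.~Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283, 2026.

\bibitem[Douc et~al.(2014)]{DMO14}
R.~Douc, E.~Moulines and J.~Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.}, 24, 2014.

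\bibitem[Kato(1976)]{Kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem[Kontoyiannis and Meyn(2005)]{KM05}
I.~Kontoyiannis and S.~P. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. \emph{Electron. J. Probab.}, 10, 2005.

\bibitem[Meyn and Tweedie(2009)]{MT09}
S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.

\bibitem[Nummelin(1984)]{N84}
E.~Nummelin. \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press, 1984.

\bibitem[Whiteley(2013)]{W13}
N.~Whiteley. Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23, 2013.

\bibitem[Whiteley et~al.(2012)]{WKJ12}
N.~Whiteley, N.~Kantas and A.~Jasra. Linear variance bounds for particle approximations of time-homogeneous Feynman-Kac formulae. \emph{Stochastic Process. Appl.}, 122, 2012. arXiv:1108.3988.

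\bibitem[Whiteley and Lee(2014)]{WL14}
N.~Whiteley and A.~Lee. Twisted particle filters. \emph{Ann. Statist.}, 42, 2014.

\bibitem[Whittle(1990)]{Whittle90}
P.~Whittle. \emph{Risk-Sensitive Optimal Control}. Wiley, 1990.

\end{thebibliography}

\end{document}
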